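# Team Size for Perfect Defense of Large Conical Targets Against Sequential Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many defenders are needed to capture every attacker in the sequential target defense game of Pourghorban and Maity. Attackers enter a planar cone one at a time at uniformly random angles, move radially until they sense a defender, and may then maneuver freely. We assume that the defenders are faster and centrally coordinated, and that the attackers' sensing range is below an explicit fraction of the target's. Let $L$ be the length of the exposed arc and $D$ the length of the shortest path between its ends, in units of the distance a defender covers during one radial attack. For a fixed cone angle and a sufficiently large target, we prove that the smallest team with capture fraction one has between $\lfloor (L+D)/2\rfloor$ and $\lceil (L+D)/2\rceil+2$ members. Consequently, a large cone of half-angle above $\pi-1$ needs more defenders than the whole disc containing it. Under the same conditions, a team of $L/2+k$ defenders, where $\log L\le k\le(1-\eta)D/2$ for a fixed $\eta>0$, misses a fraction $\exp(-k\log k+O(k\log\log k))$ of the attackers under optimal play.

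## I. INTRODUCTION

Walls appear to favor the side that guards a target, since they shorten the boundary exposed to attack. Pourghorban and Maity [1] study this setting for one defender in a cone, facing attackers that arrive one after another. They observe that a cone does not turn into a circular environment as its half-angle approaches $\pi$, because the walls remain as obstacles.

Their target is small enough for a defender at its center to stop any attacker. A larger target calls for a team, which raises two questions. How large must the team be to capture every attacker? Do the walls make it smaller or larger?

Near a wall, the attackers can keep drawing defenders in one direction until the far end of the perimeter is empty. We show that, for a large target and short-range attacker sensors, the cheapest remedy is essentially a second line of defenders that returns through the interior. This line can cost more than the walls save.

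### A. Key Related Works

The sequential game with sensing attackers was introduced for a circular target in [2] and extended to cones in [1] and to Dubins vehicles in [3]. All three works have one defender. Teams in cones are considered in [4], where non-reactive intruders arrive at arbitrary times and performance is measured by a competitive ratio. Adler et al. [5] characterize perfect defense for two defenders confined to a circle and facing one point attack per unit time.

The closest mathematical results concern *eternal domination* [6], in which guards on a graph answer an endless sequence of attacks. For guards that move $j$ edges per round, Cox, Meger and Messinger [7] show that an $n$-cycle needs $\lceil n/(2j+1)\rceil$ guards and an $n$-vertex path needs $\lceil n/(j+1)\rceil$. They also obtain an upper bound by rotating the guards along a Hamilton cycle. For attackers without sensors, that idea and a covering argument place our team size between about $L/2$ and $(L+D)/2$, a gap that approaches a factor of two in narrow cones.

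We borrow the rotation and a retraction argument from [7]. The two-defender pincer is familiar from perimeter defense [8], and pursuit along a common ray goes back to the lion-and-man problem [9]. Every statement we use is proved below.

### B. Main Contributions

The following results hold for a fixed cone angle and a sufficiently large target, under Assumption 1 on the sensing ranges.

- We determine the minimum team size to within three defenders, and to within one for attackers without sensors (Theorem 1). The lower bound holds for arbitrary motion in the environment and comes from embedding a tree of possible attacks in the perimeter.
- We show that cones of half-angle greater than $\pi-1$ need more defenders than the full disc (Corollary 1).
- We show that the capture fraction grows linearly up to about $L/2$ defenders. The miss fraction then decays factorially in the surplus $k$, for $\log L\le k\le(1-\eta)D/2$ (Theorem 2).

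### C. Organization

Section II defines the game, and Section III develops one tool for each side. Section IV determines the team size. Section V gives a strategy for smaller teams, and Section VI bounds their optimal performance. Section VII contains numerical examples, and Section VIII concludes.

*Notation:* We write $\angle\mathbf x$ for the polar angle of $\mathbf x$, $x^+$ for $\max\{x,0\}$, and $\operatorname{med}$ for the median of three numbers. A *chain* is a finite sequence of reals whose increments lie in $[0,2]$. Termwise minima and maxima of chains are chains, and hence so are termwise medians.

## II. Problem Statement

For $\Phi\in(0,\pi)$, the target and the environment are

$$\mathcal R_T=\{\|\mathbf x\|\le r_T,\ |\angle\mathbf x|\le\Phi\},\qquad \mathcal R_E=\{\|\mathbf x\|\le r_T+\rho_T,\ |\angle\mathbf x|\le\Phi\}.$$

Agents may move along the two side walls but cannot cross them. The *circular environment* has the same radii and no walls.

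The game proceeds in *rounds*. In each round one attacker appears on the outer arc, at a uniformly random angle independent of the past. It is *captured* if it coincides with one of the $m$ defenders. As in [1], this includes coincidence at the moment it reaches the target. We assume that an uncaptured attacker eventually reaches the target or leaves through the outer arc, in which case it is *missed*. The next round starts immediately.

Let $S(N)$ be the number of captures in $N$ rounds, and define

$$J(m)=\sup_{\text{defenders}}\ \inf_{\text{attackers}}\ \liminf_{N\to\infty}\frac{\mathbb E[S(N)]}{N},\qquad m^*=\min\{m:J(m)=1\}.$$

### A. Agents' Dynamics and Capabilities

All agents have first-order dynamics, with speed limit $1$ for defenders and $\nu<1$ for attackers. An attacker moves radially inward at full speed until a defender is within distance $\rho_A\ge0$. Afterward its motion is arbitrary.

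The defenders choose their initial positions and observe each attacker from its appearance. Their positions at time $t$ may depend measurably on private randomness and on all observations up to and including time $t$.

We scale length and time so that $\rho_T/\nu=1$. A radial attack then lasts one time unit, the sensing annulus has width $\nu$, and the target and attacker-sensing radii become

$$r=\nu r_T/\rho_T,\qquad \rho=\nu\rho_A/\rho_T .$$

We identify the target's arc, called the *perimeter*, with $[0,L]$, where $L=2\Phi r$. A point $\mathbf x$ with $\|\mathbf x\|\ge r$ has *height* $\|\mathbf x\|-r$ and *foot* $r(\angle\mathbf x+\Phi)\in[0,L]$. An attacker's initial foot is its *aim point* $a$.

The shortest path in $\mathcal R_E$ between perimeter points at separation $s$ is a chord if $s\le\pi r$, and passes through the apex otherwise. Its length is

$$d(s)=2r\sin\big(\min\{s/(2r),\,\pi/2\}\big).$$

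The function $d$ is concave, nondecreasing and 1-Lipschitz, with $d(0)=0$ and

$$d(s)\ge s-s^3/(24r^2). \tag{1}$$

We put $D=d(L)$. Thus $D=2r\sin\Phi$ for $\Phi\le\pi/2$ and $D=2r$ otherwise. The ratio $D/L$ depends only on $\Phi$ and lies in $(1/\pi,1)$.

### B. Parametric Assumption

Throughout we take $r>1$, which is the case left out by [1, Assumption 2].

**Assumption 1.** The sensing ranges satisfy $\rho_T>\big(1+\frac{2}{1-\nu}\big)\rho_A$. Equivalently,

$$\frac{2\rho}{1-\nu}<\nu-\rho. \tag{2}$$

The corresponding assumption in [1] has the coefficient $1+2\nu/(1-\nu^2)$. Ours is larger by a factor between two and three. It is needed only for the defenders' strategies.

## III. Game Analysis

### A. Capture by a Pincer

A *track* is a 1-Lipschitz map from $\mathbb R$ to $\mathcal R_T$ that sends each $y\in[0,L]$ to the perimeter point $y$. We describe a defender on a track by its real coordinate, and we use two tracks.

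- The *closed track* follows the perimeter, returns by the shortest path, and has period $L+D$.
- The *open track* is constant on $(-\infty,0]$ and on $[L,\infty)$.

In the circular environment the track is the perimeter itself, and feet are lifted continuously to $\mathbb R$.

A sensing attacker can dodge, and it can choose where to be captured. The next lemma limits the damage to one displaced defender, who returns during the following round.

**Lemma 1 (Pincer).** *Let Assumption 1 hold. Suppose a round starts with all defenders on a track except one, the reserve, whose height lies in $[0,2\rho/(1-\nu)]$. Let the reserve descend radially at full speed and wait on the perimeter, and let the others stay on the track until time $1$.*

*(i) The round does not end before time $1$, and the reserve has landed by then.*

*(ii) Two defenders starting at coordinates $x\le a\le x'$, with $x'-x\le2$, can force a capture. The capture point has height at most $2\rho/(1-\nu)$ and foot within $1$ of $a$. At capture, one of the two is at that point and the other is at $M=(x+x')/2$.*

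*Proof.* Put $t_0=1-\rho/\nu$. By (2), the reserve starts more than $\rho$ below the attacker. It descends faster than the attacker and lands before time $\nu-\rho<t_0$. No defender is therefore sensed before $t_0$, when the attacker has height $\rho$ and foot $a$. On $[t_0,1)$ the attacker's height is positive and at most $2\rho<\nu$. This proves (i).

For (ii), both defenders head for $M$ at the constant speed that brings them there at time $1$. The attacker's foot starts between them and moves continuously, at speed at most $\nu$. It therefore meets one of them by time $1$. That defender, the *tracker*, follows the foot from then on, while the other continues to $M$.

For $t\ge1$ the tracker stays on the attacker's ray, at radius

$$q(t)=\max\{r,\ \|\mathbf x_A(t)\|-2\rho+(1-\nu)(t-1)\}.$$

We have $q(1)=r$, and $q\le\|\mathbf x_A\|$ until capture. Let $(v_1,v_2)$ be the radial and tangential components of the attacker's velocity. Almost everywhere, the tracker's radial velocity is $0$ or $v_1+1-\nu$, and its tangential speed is at most $|v_2|$. Its speed is thus at most $\nu+(1-\nu)=1$.

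Capture occurs when the attacker reaches radius $r$, or at time $1+2\rho/(1-\nu)$ at the latest. After $t_0$ the attacker therefore travels at most $2\rho/(1-\nu)-\rho<1$. This gives both bounds on the capture point, and by (2) it excludes escape. ∎

### B. Attack Trees

For all upper bounds on $J(m)$, we let the attackers ignore their sensors and move radially. Each round then lasts at most one time unit.

The *shadow* of a defender is its nearest point in the disc of radius $r$. This projection is 1-Lipschitz and maps $\mathcal R_E$ into $\mathcal R_T$, which gives the following property.

**(S)** In each round, every shadow follows a path of length at most $1$ in $\mathcal R_T$. A capturing defender's shadow ends the round at the aim point.

**Lemma 2.** *In both environments, $J(m)\le 2mr\arcsin(1/r)/L$, where $L=2\pi r$ in the circular case.*

*Proof.* By (S), a defender can capture only if the aim point lies in the unit disc about its shadow. Since $r>1$, that disc meets the circle of radius $r$ in at most a minor arc with chord at most $2$. Such an arc has length at most $2r\arcsin(1/r)$. ∎

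Lemma 2 looks only one round ahead. To improve on it, we compare several possible futures.

**Definition 1 (Attack tree).** An attack tree is a finite rooted tree with a point $a_v\in[0,L]$ at each node, such that

$$d(|a_v-a_{v'}|)>\operatorname{dist}(v,v')\qquad\text{for all }v\ne v',$$

where $\operatorname{dist}$ is the graph distance in the tree. The *scenario* of $v$ is the sequence of points on the path from the root to $v$. Its number of terms is the *level* of $v$.

**Lemma 3.** *Consider a random attack tree that always has more than $m$ nodes and at most $H$ levels. Let $U_t$ be the uniform probability on $[0,L]^t$. Suppose that, for every $t$ and every measurable $B\subset[0,L]^t$, the expected number of level-$t$ nodes with scenario in $B$ is at most $Q\,U_t(B)$. Then*

$$1-J(m)\ge \frac1{HQ}.$$

*In particular, $J(m)<1$ whenever some attack tree has more than $m$ nodes.*

*Proof.* Divide the rounds into blocks of $H$. Fix a block, and condition on the earlier play and on the team's randomness. Let $B_t$ be the set of sequences of $t$ aim points for which the block's $t$-th attacker is missed.

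We claim that every realization of the tree has a node whose scenario lies in some $B_t$. Otherwise, assign to each node a defender that captures the last attacker of its scenario. Two nodes $v\neq v'$ receive the same defender. Their plays agree through the round of their last common ancestor $o$. By (S), the defender's shadow at the end of that round is joined to $a_v$ and $a_{v'}$ by paths of lengths at most $\operatorname{dist}(o,v)$ and $\operatorname{dist}(o,v')$. This contradicts Definition 1.

Averaging over the tree gives $1\le Q\sum_{t\le H}U_t(B_t)$. Each block therefore contains at least $1/Q$ misses in expectation.

Finally, the inequalities in Definition 1 are strict. We may thus perturb the points of a fixed attack tree independently and uniformly in small subintervals of $[0,L]$, which gives a finite $Q$. ∎

### C. Caterpillars

We generate trees by a walk at times $0,1,\dots,P$. Choose $b$ *leaf times* in $\{1,\dots,P-1\}$, no two consecutive. The walk starts at a *spine* node. At each leaf time it steps to a new leaf, and at the next time it steps back. Every other step goes to a new spine node.

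The resulting *caterpillar* has $\tau=P-2b$ spine edges, and its number of nodes is

$$1+\tau+b=1+(P+\tau)/2. \tag{3}$$

Let $p_v$ be the time at which $v$ is first visited. We will place the nodes on the perimeter in this order. The spine represents an attack sweeping along the perimeter, and the leaves are side attacks that the team must be ready for along the way.

**Lemma 4.** *Let $\tau\ge2$ and $b\ge1$ be integers, $P=\tau+2b$, $G=P/(b+1)$, and $0<\lambda\le L/P$. Take the leaf times $\lfloor jG\rfloor$, $1\le j\le b$. If*

$$d(\lambda(G+1))>G+1\qquad\text{and}\qquad d(\lambda P)>\tau+2/G, \tag{4}$$

*then the points $a_v=\lambda p_v$ form an attack tree, for any choice of root.*

*Proof.* The leaf times are admissible because $G\ge2$. Let $X=p_{v'}-p_v>0$. If $X\le G+1$, concavity and (4) give $d(\lambda X)>X\ge\operatorname{dist}(v,v')$.

Now let $X>G+1$. Each leaf time strictly between $p_v$ and $p_{v'}$ accounts for two steps that cancel. These times correspond to the multiples of $G$ in $[p_v+1,p_{v'})$, of which there are at least $(X-1)/G-1$. Hence

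$$\operatorname{dist}(v,v')\le X-2(X-1-G)/G.$$

The right side is affine in $X$. It equals $G+1$ at $X=G+1$ and $\tau+2/G$ at $X=P$. By (4), the concave function $d(\lambda X)$ exceeds it at both ends, and therefore throughout. ∎

## IV. Optimal Team Size

**Theorem 1.** *Let Assumption 1 hold and let $r>1$.*

*(a) A team of $\lceil (L+D)/2\rceil+2$ defenders can capture every attacker in every arrival sequence. If $\rho_A=0$, then $\lceil (L+D)/2\rceil$ defenders suffice.*

*(b) For each $\Phi\in(0,\pi)$ there is an $r_0(\Phi)$ such that $m^*\ge\lfloor (L+D)/2\rfloor$ whenever $r\ge r_0(\Phi)$.*

*(c) In the circular environment, $\pi/\arcsin(1/r)\le m^*\le\lceil\pi r\rceil+2$.*

*Proof.* (a) Put $\Lambda=L+D$ and $n=\lceil\Lambda/2\rceil+1$. The team maintains a reserve as in Lemma 1 and $n$ *active* defenders that cut the closed track into pieces of length at most $2$.

In each round, the two defenders bounding a piece that contains the aim point perform the pincer. Measure coordinates from their midpoint. The active defenders then form a chain $x_1,\dots,x_n$ with $x_1\in[0,1]$ and $x_n\in[\Lambda-1,\Lambda]$. Define

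$$x_j'=\operatorname{med}\big(\Lambda-2(n-j),\ x_j,\ 2(j-1)\big).$$

This is a chain. Since $\Lambda\le2(n-1)$, the first argument never exceeds the third, so $x_1'=0$ and $x_n'=\Lambda$. Moreover,

$$\Lambda-2(n-j)-1\le x_j\le2(j-1)+1,$$

which gives $|x_j'-x_j|\le1$. Defenders $2,\dots,n-1$ move to these coordinates by time $1$ and wait.

By Lemma 1 the attacker is captured, and one pincer defender ends at $0\equiv\Lambda$. All pieces again have length at most $2$. The landed reserve becomes active and the tracker becomes the reserve, which restores the formation.

If $\rho_A=0$, the attackers never turn. Place $\lceil\Lambda/2\rceil$ defenders evenly on the closed track. In each round, rotate them together by at most $1$ so that one reaches the aim point.

(b) Let $\tau=\lfloor D-0.7\rfloor$. Let $P$ be the largest integer at most $L-0.3$ with the parity of $\tau$, and put $b=(P-\tau)/2$ and $\lambda=L/P$. As $r\to\infty$, both $\tau$ and $b$ tend to infinity, and

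$$2/G\to1-D/L\in(0,\,1-1/\pi).$$

Since $1-1/\pi<0.7$, the second condition in (4) holds for large $r$. The first follows from (1), because $G$ is bounded and $\lambda-1\ge0.3/L$. By Lemma 4 and (3), there is an attack tree with

$$1+\frac{P+\tau}2>1+\frac{(L-2.3)+(D-1.7)}{2}=\frac{L+D}2-1$$

nodes, that is, with at least $\lfloor(L+D)/2\rfloor$ nodes. Lemma 3 gives $J(m)<1$ for every smaller $m$.

(c) Use Lemma 2 for the lower bound and the proof of (a), with $\Lambda=2\pi r$, for the upper bound. ∎

**Corollary 1.** *Let Assumption 1 hold, fix $\Phi$, and let $r\to\infty$. Then*

$$m^*=\begin{cases}(\Phi+\sin\Phi)\,r+O(1),&\Phi\le\pi/2,\\ (\Phi+1)\,r+O(1),&\pi/2\le\Phi<\pi,\end{cases}$$

*whereas $m^*=\pi r+O(1)$ in the circular environment. In particular, if $\Phi>\pi-1\approx122.7^\circ$, the cone eventually needs more defenders than the disc.*

**Remark 1.** The lower bound uses only radial attackers. Thus, for a large target under Assumption 1, sensing and the choice of capture point together cost the team at most three defenders. The walls have a much greater effect: as $\Phi\to\pi$, the limiting ratio of the cone's team to the disc's tends to $1+1/\pi$.

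## V. Game Progression with a Smaller Team

A smaller team cannot staff the return path. We instead place it on the open track, where the surplus defenders wait at the two corners. After each disturbance the formation drifts back toward fixed home positions.

Assumption 1 is in force in this section. Choose a length $\ell\le L$ to be guarded, put $k=m-\ell/2$, and suppose that $2\le k\le\ell$. The team responds to aim points in $\mathcal A$, where $\mathcal A=[0,L]$ if $\ell=L$ and $\mathcal A=[1,\ell-1]$ otherwise.

There are $n=m-1$ active defenders and one reserve as in Lemma 1. The team maintains the following invariant.

**(I)** The active coordinates form a chain with $x_1\le0$ and $x_n\ge\ell$, and the reserve's foot $g$ lies in $[0,\ell]$.

The home coordinates are $c_j=2j-k$. They are symmetric about $\ell/2$ and satisfy $c_1\le0$ and $c_n\ge\ell$. Initially $x_j=c_j$, and the reserve is at the perimeter point $0$.

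**Algorithm 1 (One round with aim point $a$).**

1. The reserve descends to the perimeter. Put $R_j=\operatorname{med}(x_j-1,\ c_j,\ x_j+1)$.
2. If $a\in\mathcal A$, choose $i$ with $x_i\le a\le x_{i+1}$, and put
$$M=\tfrac12(x_i+x_{i+1}),\qquad e_j=M-2(i-j)^+,\qquad f_j=M+2(j-i-1)^+.$$
3. If $a\in\mathcal A$, $e_1\le0$ and $f_n\ge\ell$, put $x_j'=\operatorname{med}(e_j,R_j,f_j)$. Defenders $i$ and $i+1$ perform the pincer, and the other active defenders move to $x_j'$. After the capture, the tracker and the reserve exchange roles, and the active defenders are renumbered in order.
4. Otherwise the team *concedes* the round. The active defenders move to $x_j'=R_j$ and wait, and the reserve keeps its role.

To see that these moves are feasible, note that $R,e,f$ are chains, and hence so is $x'$. Each $R_j$ lies between $x_j$ and $c_j$, so $R_1\le0$ and $R_n\ge\ell$.

In Step 3 we have $e_j-1\le x_j\le f_j+1$. The interval $[x_j-1,x_j+1]$ thus contains $R_j$ and meets $[e_j,f_j]$, so it contains $x_j'$. Also $x_1'\le\max\{e_1,R_1\}\le0$, and likewise $x_n'\ge\ell$. Since $x_i'=x_{i+1}'=M$, the tracker's departure removes only a repeated point. Its final foot lies in $[0,\ell]$ by Lemma 1 and the choice of $\mathcal A$. Hence (I) is preserved.

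We now measure how far the formation has been pulled to the right. Insert $g$ into the active chain to obtain a chain $y_1,\dots,y_m$. The *excess* of $y_j$ is $y_j-(2j-k)$, which is nonincreasing in $j$. Let $\zeta(y)$ be the largest excess among the points $y_j\ge y$, or $-\infty$ if there are none.

**Lemma 5.** *Let $\zeta$ and $\zeta'$ be this function before and after a round of Algorithm 1. Whatever the attacker does,*

$$\zeta'(y)\le\max\Big\{0,\ \ \zeta(y-6)-1,\ \ \min\{\zeta(y-6)+1,\ \zeta(a-2)+3\}\Big\}, \tag{5}$$

*where the third term is present only if $a\in\mathcal A$ and $a\ge y-6$.*

*Proof.* Let $p$ be the last index with $x_p\le g$. Then $g\le x_p+2$, and we place $g$ directly after $x_p$. The excess of active defender $j$ is $x_j-c_j$ for $j\le p$ and $x_j-c_j-2$ for $j>p$.

First consider the intermediate chain formed by the $x_j'$ and an extra copy of $x_p'$. Each active defender keeps its rank. The extra copy has smaller excess than $x_p'$ and can be ignored in the maximum. If $x_j'\ge y$, then $x_j\ge y-1$, so the old excess of defender $j$ is at most $\zeta(y-1)$. There are two cases.

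- If $x_j'\le R_j$, then $x_j'\le\max\{c_j,x_j-1\}$. The new excess is at most $\max\{0,\zeta(y-1)-1\}$.
- If $x_j'>R_j$, then Step 3 was used and $x_j'=e_j\le M\le a+1$, so $a\ge y-1$. The new excess is at most $\zeta(y-1)+1$. Since $x_i\ge a-2$, it is also at most
$$e_j-c_j\le M-c_i\le x_i-c_i+1\le\zeta(a-2)+3.$$

The intermediate chain therefore satisfies (5) with $6$ replaced by $1$.

Next, suppose that one of two coincident points of a chain moves from $s$ to a point $s'\le s+\sigma$ within the chain's span, where $\sigma\ge0$. The result is a chain, and we claim that $\zeta_{\rm new}(y)\le\zeta_{\rm old}(y-\sigma)$. If $s'\le s$, no term of the sorted sequence increases, and the claim follows. If $s'>s$, every changed term ends in $[s,s']$ and comes after an unchanged copy of $s$. That copy has at least as large an excess and lies at most $\sigma$ to the left, which again gives the claim.

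The actual new chain arises from the intermediate one by at most two such moves. The extra copy of $x_p'$ moves to $g\le x_p'+3$. Then, if Step 3 was used, one copy of $M$ moves to the tracker's foot, which is at most $a+1\le M+2$. These moves shift the argument by a further $5$. ∎

By (5), a large excess can grow only when the attack lands where the excess is nearly as large. The next lemma shows that this rarely happens many times in succession.

**Lemma 6.** *There is an absolute constant $C$ such that, for $2\le k\le\ell$, in every round and against all attacker strategies,*

$$\Pr[a\in\mathcal A\text{ and Algorithm 1 concedes}]\le\Big(\frac{C\log k}{k}\Big)^k .$$

*Proof.* Put

$$\omega=\frac{k}{400\log k},\qquad W=\frac{\ell}{16\omega},\qquad \mu=\frac{4\log\omega}{W},\qquad F(y)=4e^{\mu(\ell-y)}.$$

By enlarging $C$ we may assume that $k$ is large enough for $\omega\ge16$. Then $\mu\ell=64\omega\log\omega\le0.16k$, so $\mu\le0.16$ and $e^{8\mu}\le4$.

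We show by induction on the rounds that $\mathbb E[\omega^{\zeta(y)}]\le F(y)$ for all $y\le\ell$. Initially $\zeta\le0$, so the bound holds.

For the induction step, recall that $a$ is independent of $\zeta$ and has density at most $1/\ell$. In the third term of (5), use the first entry of the minimum when $a\le y-6+W$ and the second otherwise. Bounding the maximum by a sum gives

$$\begin{aligned}
\mathbb E[\omega^{\zeta'(y)}]&\le1+\Big(\frac1\omega+\frac{W\omega}{\ell}\Big)F(y-6)+\omega^3F(y-8+W)\\
&\le F(y)\Big[\frac14+e^{8\mu}\Big(\frac1\omega+\frac1{16}+\frac1\omega\Big)\Big]\le F(y).
\end{aligned}$$

If $a\in\mathcal A$ and $e_1>0$, then $x_i\ge M-1>2i-3$. Thus $x_i-c_i>k-3$ and $\zeta(-2)>k-5$. By Markov's inequality, this has probability at most

$$F(-2)\,\omega^{5-k}\le6e^{0.16k}\omega^{5-k}.$$

Reflection about $\ell/2$ gives the same bound for $f_n<\ell$. The sum of the two bounds has the stated form. ∎

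## VI. Bounds on Capture Fraction

Algorithm 1 bounds $J(m)$ from below. We obtain a corresponding upper bound by randomizing a caterpillar and rooting it at its center.

**Theorem 2.** *Fix $\Phi\in(0,\pi)$ and $\eta\in(0,1)$. There are positive constants $c,C,r_0$, depending only on $\Phi$ and $\eta$, such that the following hold for $r\ge r_0$ under Assumption 1. Write $k=m-L/2$.*

*(a) If $k\le\log L$, then $\big|J(m)-2m/L\big|\le C(\log L)/L$.*

*(b) If $\log L\le k\le(1-\eta)D/2$, then*

$$\Big(\frac{c}{k\log k}\Big)^k\le1-J(m)\le\Big(\frac{C\log k}{k}\Big)^k .$$

*Proof.* (a) Lemma 2 gives $J(m)\le2m/L+O(r^{-2})$. For the other direction, put $\ell=2m-2\log L\le L$. If $\ell<\log L$, the claim is trivial. Otherwise Lemma 6 applies with surplus $\log L$ and gives $J(m)\ge(\ell-2)/L-o(1/L)$.

(b) The right inequality is Lemma 6 with $\ell=L$. For the left one, put

$$\delta=\frac1{\log k},\qquad \tau=\Big\lceil\frac{2k+3}{1-\delta}\Big\rceil,\qquad L'=L-(\tau+1)\delta-1.$$

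Let $P$ be the largest integer at most $L'-1$ with the parity of $\tau$, and put $b=(P-\tau)/2$ and $\lambda=L'/P$. As $r\to\infty$, uniformly in the stated range of $k$,

$$\tau=2k+O(k/\log k)\le(1-\eta/2)D,\qquad d(L')=(1-o(1))D,$$

and also $L'=(1-o(1))L$, $b=\Theta(L)$ and $\lambda-1\ge1/L$. By (3), any caterpillar with these parameters has

$$1+\frac{P+\tau}2>\frac L2+\frac{\tau(1-\delta)-\delta-2}{2}\ge m$$

nodes.

*Step 1: the shape.* Let $v_0,\dots,v_\tau$ be the spine, and let $\beta_i$ be the number of leaves visited before $v_i$. Thus $p_{v_i}=i+2\beta_i$. We choose the $\beta_i$ so that the points $\lambda p_v$ form an attack tree.

If $\tau>D/4$, use the fixed caterpillar of Lemma 4 and put $h=1$. Conditions (4) hold for large $r$, by (1) and the estimates above.

If $\tau\le D/4$, put $h=\lfloor b/\tau\rfloor\ge1$. Choose $\beta_1,\dots,\beta_\tau$ independently, with $\beta_i$ uniform on $\{(i-1)h+1,\dots,ih\}$. Let $X=p_{v'}-p_v>0$, where $v$ and $v'$ are equal or attached to $v_i$ and $v_{i'}$, respectively. If $i'>i$, then

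$$X\ge2(\beta_{i'}-\beta_{i+1})\ge2h(i'-i-2).$$

Since $\operatorname{dist}(v,v')\le i'-i+2$, in all cases

$$\operatorname{dist}(v,v')\le\min\{X,\ X/(2h)+4\}.$$

For $X\le8$, inequality (1) gives $d(\lambda X)>X$. On $[8,P]$, the concave function $d(\lambda X)$ exceeds $X/(2h)+4$, because it does so at both ends. At $X=P$ this follows from $P\le5h\tau$ and $2.5\tau+4<d(L')$.

In both cases we have an attack tree, and $L/h=O(k)$.

*Step 2: the points.* Give each spine node an interval of length $\delta$ and each leaf an interval of length $1/L$. Start the interval of $v$ at $\lambda p_v$ plus the total length assigned to earlier nodes. All intervals lie in $[0,L]$, because $b\le L$.

Choose each $a_v$ independently and uniformly in its interval. Then $|a_v-a_{v'}|\ge\lambda|p_v-p_{v'}|$, so the result is still an attack tree. Root it at $v_{\lfloor\tau/2\rfloor}$. It has at most

$$H=\lceil\tau/2\rceil+2=k+O(k/\log k)$$

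levels.

*Step 3: the density.* The interval of $v_i$ depends only on $\beta_i$, and different values of $\beta_i$ give disjoint intervals. The spine points are therefore independent. Their densities relative to $U_1$ are at most $L/(h\delta)$, except that the density at $v_0$ may be larger by a factor $h\le L$.

Given the shape and the spine points, each leaf point has relative density at most $L^2$. Every level contains at most two spine nodes, and each spine node carries at most $L$ leaves. Lemma 3 thus applies with

$$Q=4L^4\big(L/(h\delta)\big)^H.$$

Since $L/(h\delta)=O(k\log k)$ and $\log L\le k$, we obtain $\log(HQ)\le k\log(k\log k)+O(k)$. This proves the left inequality. ∎

**Remark 2.** For a large cone there are two distinct thresholds. About $L/2$ defenders capture almost every attacker, while about $(L+D)/2$ are needed to capture all of them. Between these thresholds misses become so rare that a Monte Carlo study could not be expected to locate the second one. In the circular environment the two thresholds agree to leading order.

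## VII. Numerical Results

Conditions (4) are explicit, so they certify lower bounds at any given radius. The table takes $r=100$ and $\lambda=L/P$. Each listed pair $(\tau,P)$ satisfies (4), which gives the lower bound (3). The upper bounds and the circular row come from Theorem 1, under Assumption 1.

| Environment | $L$ | $D$ | $(\tau,P)$ | Bounds on $m^*$ |
|---|---|---|---|---|
| $\Phi=\pi/3$ | 209.44 | 173.21 | (173, 209) | 192 to 194 |
| $\Phi=\pi/2$ | 314.16 | 200 | (199, 313) | 257 to 260 |
| $\Phi=5\pi/6$ | 523.60 | 200 | (199, 523) | 362 to 364 |
| Circular | 628.32 | n/a | n/a | 315 to 317 |

Walling off half of this disc saves less than a fifth of the team. Walling off one sixth of it requires at least 45 additional defenders.

## VIII. Conclusions

For a large conical target of fixed angle, and attackers whose sensing range satisfies Assumption 1, the team needed for perfect sequential defense is within three defenders of $(L+D)/2$. A circulating formation with a pincer gives the upper bound, and a tree of possible attacks shows that no other motion does appreciably better. With $L/2+k$ defenders, the miss fraction is $\exp(-k\log k+O(k\log\log k))$ throughout the range of Theorem 2(b).

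We have not determined the order of the miss fraction when $k=(1-o(1))D/2$, or whether the upper bound on team size survives under the weaker sensing assumption of [1]. Our strategies also move the whole team in response to each attack, so the team size under local communication remains open.

## References

[1] A. Pourghorban and D. Maity, "Multi-attacker single-defender target defense in conical environments," arXiv:2509.13564, 2025.

[2] A. Pourghorban, M. Dorothy, D. Shishika, A. Von Moll, and D. Maity, "Target defense against sequentially arriving intruders," *Proceedings of the 61st Conference on Decision and Control*, pp. 6594–6601, 2022.

[3] A. Pourghorban and D. Maity, "Target defense against sequentially arriving intruders: Algorithm for agents with Dubins dynamics," arXiv:2511.12329, 2025.

[4] S. Bajaj, S. D. Bopardikar, E. Torng, A. Von Moll, and D. W. Casbeer, "Multi-vehicle perimeter defense in conical environments," *IEEE Transactions on Robotics*, vol. 40, pp. 1439–1456, 2024.

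[5] A. Adler, O. Mickelin, R. K. Ramachandran, G. S. Sukhatme, and S. Karaman, "The role of heterogeneity in autonomous perimeter defense problems," *Algorithmic Foundations of Robotics XV*, pp. 115–131, 2023.

[6] W. Goddard, S. M. Hedetniemi, and S. T. Hedetniemi, "Eternal security in graphs," *Journal of Combinatorial Mathematics and Combinatorial Computing*, vol. 52, 2005.

[7] D. Cox, E. Meger, and M. E. Messinger, "Eternal distance-k domination on graphs," arXiv:2104.03835, 2021.

[8] D. Shishika, J. Paulos, and V. Kumar, "Cooperative team strategies for multi-player perimeter-defense games," arXiv:1912.04342, 2019.

[9] J. E. Littlewood, *A Mathematician's Miscellany*. Methuen, 1953.
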